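# Bounded Degree Approximations of Stochastic Networks without Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The best in-degree $K$ approximation of a network of $m$ processes is found by scoring about $m^{K+1}$ parent sets. Guarantees for faster methods have required assumptions on the network, such as a relaxed form of submodularity. We show that such assumptions are unnecessary if more parents are allowed. For finite alphabets, directed information with fixed memory, and fixed $K,\varepsilon,\eta$, we give a randomized algorithm with running time $O(m^{(\omega/3+\eta)(K+1)})$, where $\omega<2.372$ is the matrix multiplication exponent. It gives every node $\mathrm{poly}(1/\varepsilon)$ parents that carry as much directed information as its best $K$ parents, up to an additive $\varepsilon$.

The extra parents are necessary. Under the randomized Strong Exponential Time Hypothesis, the same guarantee with at most $\varepsilon^{-c}$ parents cannot be met in time $O(m^{K+1-\eta})$, for some $c=c(K,\eta)>0$ and all small $\varepsilon$.

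The method also recovers the exact graph of a strictly causal first-order Markov network with bounded in-degree, provided its transition probabilities and edge strengths are bounded below. It uses one trajectory of length $O(\log m)$ and no mixing assumption. Under analogous conditions it learns Ising models in subquadratic time.

## 1 Introduction

Recordings of neurons, markets and online communities consist of many time series that influence one another. A graph of all these influences is usually too large to read or to compute with. An analyst would rather keep a few incoming edges for each process, chosen to lose as little of the dynamics as possible.

Directed information graphs make this goal precise (Amblard and Michel, 2011; Quinn, Kiyavash and Coleman, 2015). The Kullback-Leibler (KL) divergence of an approximation is a constant minus the sum of the directed informations from parent sets to children. Quinn, Pinar and Kiyavash (2015) use this decomposition to find optimal approximations of in-degree $K$, with or without a connectivity constraint. Their algorithms score all $m\binom{m-1}{K}$ parent sets. As a cheaper alternative they analyze a greedy search, which is near-optimal when the network is *greedily-submodular*.

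That condition excludes networks whose parents are informative only in combination. If a process is a noisy parity of $K$ independent fair bits, then no $K-1$ of them reveal anything about it. A general network can contain such interactions together with strong correlations among the candidate parents.

This paper asks whether exhaustive search can be avoided for *every* network. The answer depends on how many parents the approximation may use. Larger in-degrees are usually viewed as a computational expense. Here they are what makes a faster algorithm possible.

### 1.1 Our Contributions

Throughout, alphabets are finite and directed information is computed with a finite memory $l$. In this summary, all parameters other than $m$ are fixed, and $\eta>0$ is arbitrary.

**An algorithm for all networks (Theorem 4).** In time $O(m^{(\omega/3+\eta)(K+1)})$ we find a strongly connected approximation in which every node scores within an additive $\varepsilon$ of its best $K$ parents. The in-degree is polynomial in $1/\varepsilon$ and independent of $m$. Nothing is assumed about the distribution. The bound $\omega<2.372$ (Alman et al., 2025) gives the exponent $0.791(K+1)$. The bound $\omega\le 9/4$ in a recent preprint (OpenAI, 2026) gives exponents arbitrarily close to $\frac34(K+1)$.

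**A converse (Theorem 8).** Under the randomized Strong Exponential Time Hypothesis (SETH), an algorithm with this guarantee that saves a factor $m^\eta$ over exhaustive search must use in-degree $\varepsilon^{-\Omega(1)}$. A polynomial in-degree is thus both necessary and sufficient for beating exhaustive search. Under the same hypothesis, the exact algorithms of Quinn, Pinar and Kiyavash have the optimal exponent.

**Exact recovery (Theorem 6 and Corollary 7).** Consider a strictly causal first-order Markov network with bounded in-degree, whose transition probabilities and edge strengths are bounded below. Suppose each interaction involves at most $K$ parents. We recover its graph from one trajectory of length $O(\log m)$ in time $O(m^{(\omega/3+\eta)(K+1)})$. The same holds, with independent samples, for nondegenerate bounded degree Markov random fields with bounded potentials on at most $K+1$ variables. For such Ising models the time is $O(m^{1.59})$.

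### 1.2 Related Work

Exhaustive algorithms for directed information graphs appear in Quinn, Kiyavash and Coleman (2013, 2015) and in Quinn, Pinar and Kiyavash (2015). Bounded degree Ising models can be learned in time $\tilde O(m^2)$ (Bresler, 2015). Markov random fields with interactions among $K+1$ variables can be learned in time $\tilde O(m^{K+1})$ (Hamilton et al., 2017; Klivans and Meka, 2017; Vuffray et al., 2020). Recent methods for parity-like dependencies also enumerate subsets (Lee et al., 2026). To our knowledge, these exponents have not previously been lowered without further assumptions. Gaitonde et al. (2025) avoid the enumeration when single-site Glauber updates are observed. Our networks update synchronously.

Our search builds on Valiant (2015). He amplified correlations, aggregated vectors into groups, and used fast matrix multiplication to learn a noisy $K$-parity of *uniform* bits in time about $m^{\omega K/3}$. Feldman et al. (2009) reduce other learning problems under the uniform distribution to noisy parity. We also use the product sampling of Karppa et al. (2018) and the random signs of Alman (2019). Bresler (2015) suggested that Valiant's ideas might give a subquadratic algorithm for Ising models. These correlation algorithms look for a few outliers among weakly correlated pairs. We need an answer for each of $m$ nodes, with no bound on the number of correlated tuples (Theorem 2).

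We turn correlations into predictors by gradient boosting (Friedman, 2001). The analysis is in the style of agnostic boosting and multiaccuracy (Kalai and Kanade, 2009; Gopalan et al., 2023). The recovery proof adapts a likelihood ratio argument of Barron and Cover (1991).

The lower bound uses the distributed PCP method (Abboud et al., 2017). Lemma 9 is the protocol of Aaronson and Wigderson (2009), in the algebraic geometry version of Rubinstein (2018) and the multiparty version of Karthik et al. (2019). Our addition is its conversion into a network in which even large parent sets carry almost no information.

### 1.3 Paper Organization

Section 2 fixes notation and Section 3 reviews the approximation problem. Section 4 develops the algorithm. Section 5 applies it to exact recovery. Section 6 gives the lower bound, and Section 7 concludes. The appendices contain the proofs.

## 2 Notation and Information-Theoretic Definitions

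- There are $m\ge2$ processes, indexed by $[m]=\{1,\dots,m\}$, over an alphabet $\mathsf X$ of size $a\ge2$. The memory is $l\ge1$, and $q:=a^l$. Information is measured in nats.

- A *window* is a pair $(Z,Y)$. Here $Z_j\in\mathsf X^l$ holds $l$ consecutive values of process $j$, and $Y_j\in\mathsf X$ is its next value.

- For a distribution $P$ of windows and $A\subseteq[m]\setminus\{i\}$, the *directed information with memory $l$* and its best value are
$$I_i(A):=\mathrm I(Y_i;Z_A\mid Z_i),\qquad I_i^*:=\max_{|A|\le K}I_i(A).$$
The score $I_i(A)$ is nondecreasing in $A$.

- A real function $F(z,y)$ defines a predictor $p_F(y\mid z)\propto e^{F(z,y)}$. Its loss at node $i$ is $\ell_i(F):=-\mathbb E\ln p_F(Y_i\mid Z)$. We write $\hat\ell_i$ when the average is over a given list of windows.

- For $W\ge1$, the class $\mathcal F_i(K,W)$ consists of the sums
$$F(z,y)=\sum_{A\subseteq[m]\setminus\{i\},\ |A|\le K}f_A(z_i,z_A,y)\qquad\text{with}\qquad\sum_A\|f_A\|_\infty\le W.$$
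Such an $F$ may depend on all $m$ processes.

- $\omega$ is the exponent of matrix multiplication in characteristic zero. We fix $\eta\in(0,1/5]$ and write $\theta:=\omega/3+\eta$ and $k:=K+1$. Implied constants may depend on $\eta$.

Upper bounds on time count arithmetic operations, including evaluations of $\exp$ and $\ln$. Appendix C explains why finite precision suffices.

## 3 Directed Information Graphs and Their Approximations

A directed information graph has an edge $j\to i$ when the past of process $j$ helps to predict process $i$, given the past of all other processes. An approximation replaces the true parent sets by chosen sets $A(i)$.

Consider a stationary network observed for $n$ steps. Let $\widehat P_A$ keep the law of the first $l$ states, and afterwards update each process independently with the kernel $P(y_i\mid z_i,z_{A(i)})$. Each update of process $i$ adds $\mathrm H(Y_i\mid Z_i)-I_i(A(i))$ to the cross entropy. Therefore
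$$\mathrm D(P\,\|\,\widehat P_A)=\text{const}-(n-l)\sum_{i=1}^m I_i(A(i)),\tag{1}$$
where the constant does not depend on the parent sets. This is the decomposition of Quinn, Kiyavash and Coleman (2013) for kernels with memory $l$.

The scores $I_i(A)$ are the ones that Quinn, Pinar and Kiyavash (2015) compute under their order-$l$ Markov assumption. We take these scores as the objective, whether or not the network is Markov.

## 4 Near-Optimal Approximations for Arbitrary Networks

The algorithm keeps a predictor for each node. It repeatedly looks for $K$ processes that are jointly correlated with the predictor's error. A weak correlation suffices for progress, and this slack is what the fast search exploits.

### 4.1 Searching for All Nodes at Once

We are given at most $M$ *targets* and at most $M$ *features*, where $M\ge2$. Each is a function $[n]\to[-1,1]$ and has an *owner* in $[m]$. A *tuple* $x=(x_0,\dots,x_K)$ consists of a target $x_0$ and $K$ features. Its correlation is
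$$\rho(x):=\frac1n\sum_{t=1}^n\prod_{e=0}^Kx_e(t).$$
The tuple is *$\gamma$-heavy* if $|\rho(x)|\ge\gamma$ and none of its features has the same owner as its target.

Put $V:=M^k$, $N:=V^{1/3}$ and $b:=\lceil M^{1/3}\rceil$. For each position $e\in\{0,\dots,K\}$, partition the functions available at that position into groups. A *block* is a product of one group from each position. The partition is *balanced* if:

1. The positions split into two sides, and on each side the product of the numbers of groups is at most $2^kN$.
2. Each block has at most $2^kN$ tuples.
3. When $K=1$, each position has at most $b^2$ groups, each of size at most $b$.

For $K=1$, the third condition implies the first two. Given $\gamma,\beta\in(0,1/2]$, set
$$h:=\left\lceil\frac{\eta\ln V}{\ln(1/\gamma)}\right\rceil,\qquad d:=\left\lceil32\cdot4^k\sqrt N\,\gamma^{-2h}\right\rceil .$$

> **Algorithm 1. FlagBlocks**
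>
> Run $\Theta(4^k\log(V/\beta))$ independent trials of steps 1–4.
>
> 1. Color each owner red or blue uniformly at random. Draw an independent sign $\xi_{e,u}$ for each position $e$ and each function $u$ available there. Reset $\xi_{e,u}$ to $0$ if $e=0$ and the owner of $u$ is blue, or if $e\ge1$ and the owner is red.
> 2. Draw lists $w_1,\dots,w_d,w'_1,\dots,w'_d$, each of $h$ independent uniform elements of $[n]$. Write $u(w):=\prod_{t\in w}u(t)$.
> 3. For each position $e$, group $G$ and $s,s'\in[d]$, compute $g_{e,G}(s,s'):=\sum_{u\in G}\xi_{e,u}\,u(w_s)\,u(w'_{s'})$.
> 4. For each block $G_0\times\dots\times G_K$, compute $S:=d^{-2}\sum_{s,s'}\prod_e g_{e,G_e}(s,s')$. The block *fires* if $|S|\ge\gamma^{2h}/4$.
>
> Flag the blocks that fire in at least a $4^{-k}/4$ fraction of the trials.

**Lemma 1.** *For a balanced partition, Algorithm 1 takes time $O(2^{O(k)}\gamma^{-4}V^{\omega/3+5\eta}\log(1/\beta))$. With probability at least $1-\beta$, every block containing a $\gamma$-heavy tuple is flagged, and every flagged block contains a $\gamma^{4/\eta}$-heavy tuple.*

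The proof is in Appendix A.

For $K\ge2$, each target can form its own group, and we inspect one flagged block per target.

For $K=1$, the targets must be grouped. A target with many correlated features can then cause all of its group's blocks to be flagged, which hides the other targets in the group. Algorithm 2 removes such targets first, using increasing samples of the features and increasing thresholds. It locates pairs by intersecting two partitions, because inspecting whole blocks would be too slow.

> **Algorithm 2. SearchPairs**
>
> Set $J:=\lceil1/\eta\rceil$, $\lambda:=\ln(100JM)$ and $U:=6\lambda M^{1/J}$. Set $\gamma_J:=\gamma$ and $\gamma_{j-1}:=\gamma_j^{4/\eta}$. All targets start unsolved. For $j=1,\dots,J$:
>
> 1. Keep each feature independently with probability $\pi_j:=M^{j/J-1}$.
> 2. Label the unsolved targets by distinct triples in $[b]^3$. Label the kept features by a uniformly random injection into $[b]^3$.
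> 3. Run Algorithm 1 twice on these functions, with threshold $\gamma_j$ and $\beta=1/(100J)$. The first run groups functions by digits 1 and 2 of their labels. The second groups them by digits 1 and 3.
> 4. List the pairs of labels whose blocks are flagged in both runs. Abort if there are more than $200Jb^4U^2$.
> 5. Evaluate the listed pairs. Whenever one is $\gamma_0$-heavy, record it and mark its target solved.

**Theorem 2.** *There is a constant $C_1=C_1(\eta)$ such that, for all $K\ge1$ and $\gamma,\beta\in(0,1/2]$, a randomized algorithm does the following in time $O(2^{O(k)}\gamma^{-C_1}\,n\,M^{\theta k}\log(1/\beta))$. It returns only $\gamma^{C_1}$-heavy tuples. With probability at least $1-\beta$, it returns one for every target that belongs to a $\gamma$-heavy tuple.*

The proof is in Appendix B.

### 4.2 Growing the Parent Sets

Fix a list of $n$ windows. For a function $F_i$, define the residual $r_i$ and its pairing with a function $G$ by
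$$r_i(y):=\mathbf 1[Y_i=y]-p_{F_i}(y\mid Z),\qquad\langle r_i,G\rangle:=\hat{\mathbb E}\sum_y r_i(y)\,G(Z,y),$$
where $\hat{\mathbb E}$ averages over the list. An *atom* for node $i$ is a function
$$G(z,y)=\mathbf 1[y=y_0]\,\mathbf 1[z_i=v_0]\prod_{e=1}^K\mathbf 1[z_{j_e}=v_e],\qquad j_1,\dots,j_K\ne i.$$

Take as targets the functions $r_i(y_0)\mathbf 1[Z_i=v_0]$, owned by $i$. Take as features the functions $\mathbf 1[Z_j=v]$, owned by $j$. Then $\langle r_i,G\rangle$ is the correlation of a tuple, and we may use $M=aqm$.

> **Algorithm 3. GrowParents**
>
> Set $\gamma:=\varepsilon/(2aq^{K+1}W)$, $\tau:=\gamma^{C_1}$ and $T:=\lceil2\ln a/\tau^2\rceil$. Every node starts active, with $F_i=0$ and $B(i)=\emptyset$. While some node is active:
>
> 1. For each active $i$: while $\langle r_i,F_i\rangle<-\varepsilon/2$, multiply $F_i$ by $1-\varepsilon/(2T^2)$.
> 2. Run the search of Theorem 2 on the targets of the active nodes, with $\beta=10^{-3}/(T+1)$.
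> 3. For each active $i$: if no atom was returned for $i$, deactivate it. Otherwise take one returned atom $G$, add $\tau\,\mathrm{sign}(\langle r_i,G\rangle)\,G$ to $F_i$, and add $j_1,\dots,j_K$ to $B(i)$.

**Theorem 3.** *There is a constant $C=C(\eta)$ with the following property. Let $K\ge1$, $W\ge1$, $\varepsilon\in(0,1/2]$ and $\Lambda:=(q^KW/\varepsilon)^C$. On any list of $n$ windows, Algorithm 3 takes time $O(\Lambda\,n\,m^{\theta(K+1)})$, and:*

1. *$|B(i)|\le\Lambda$, and $F_i$ depends on $z$ only through $z_i$ and $z_{B(i)}$.*
2. *$F_i$ lies in a class $\mathcal H_i$ that does not depend on the data. This class satisfies $\ln|\mathcal H_i|\le\Lambda\ln m$, and its members are bounded by $\Lambda$.*
3. *With probability at least $0.999$, $\hat\ell_i(F_i)\le\hat\ell_i(F^*)+\varepsilon$ for all $i$ and all $F^*\in\mathcal F_i(K,W)$.*

The proof is in Appendix C.

### 4.3 The Approximation Guarantee

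**Theorem 4.** *There is a constant $C=C(\eta)$ with the following property. Let $P$ be any distribution of windows, let $K\ge1$ and $\varepsilon\in(0,1/2]$, and put $\Lambda:=(q^K/\varepsilon)^C$. From $O(\Lambda\log m)$ independent windows, in time*
$$O\big(\Lambda\,m^{(\omega/3+\eta)(K+1)}\big),$$
*one can compute parent sets $B(i)$ of size at most $\Lambda$ that form a strongly connected graph and, with probability at least $0.99$, satisfy*
$$I_i(B(i))\ge I_i^*-\varepsilon\qquad\text{for every }i.$$

The proof is in Appendix D.

For a stationary network, (1) then gives
$$\mathrm D(P\,\|\,\widehat P_B)\le\min_{|A(i)|\le K}\mathrm D(P\,\|\,\widehat P_A)+\varepsilon mn.$$
The minimum ranges over all in-degree $K$ approximations, so it includes the connected ones. If only a recorded trajectory is available, $P$ can be the empirical distribution of its windows. The guarantee then concerns the empirical scores.

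When interactions have low order, the approximation competes with the entire network, however large the true in-degrees are.

**Corollary 5.** *Suppose that for each $i$ the law of $Y_i$ given $Z$ is $p_F$ for some $F\in\mathcal F_i(K,W)$. Then Theorem 4 holds with $\Lambda=(q^KW/\varepsilon)^C$ and with $I_i^*$ replaced by $I_i([m]\setminus\{i\})$.*

The proof is also in Appendix D. Logistic networks with bounded total input weight per node have $K=1$, so they are approximated in subquadratic time.

**Remark.** Suppose $Z$ is uniform and $Y_1$ is a noisy parity of $K$ other coordinates. Any parent set with positive score contains those coordinates. A coefficient below $\omega/3$ in Theorem 4 would therefore improve, for large $K$, on the noisy parity algorithm of Valiant (2015).

## 5 Recovering the Exact Graph

If the true graph has bounded degree, the extra parents can be removed afterwards.

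**Assumption 1.** The network is a first-order Markov chain with transition law $\prod_ip_i(x_{i,t+1}\mid x_{i,t},x_{A(i),t})$, so it is strictly causal. For known constants $D,K,W\ge1$ and $\delta,\Delta>0$:

1. $|A(i)|\le D$, and every value of $p_i$ is at least $\delta$.
2. For each $j\in A(i)$, there are two arguments of $p_i$ that differ only in $x_j$ and give laws at total variation distance at least $\Delta$.
3. $p_i=p_F$ for some $F\in\mathcal F_i(K,W)$.

The third condition follows from the first when $K=D$ and $W=1+\ln(1/\delta)$. It allows a smaller $K$ when the interactions have lower order.

**Theorem 6.** *Fix $a$, $\eta$ and the constants in Assumption 1. From one trajectory of length $O(\log m)$, with any initial state, all the sets $A(i)$ can be recovered with probability at least $0.99$ in time $O(m^{(\omega/3+\eta)(K+1)})$.*

The argument also applies to static models.

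**Corollary 7.** *Let $P(x)\propto\exp\sum_S\phi_S(x_S)$ be a Markov random field on $\mathsf X^m$ with $|S|\le K+1$, degree at most $D$, and $\sum_{S\ni i}\|\phi_S\|_\infty\le W$ for all $i$. Suppose that for each $i$ and each neighbor $j$, some change of $x_j$ alone moves the conditional law of $x_i$ by at least $\Delta$ in total variation. For fixed $a,K,D,W,\Delta,\eta$, the graph can be recovered from $O(\log m)$ independent samples, with probability at least $0.99$, in time $O(m^{(\omega/3+\eta)(K+1)})$.*

Both proofs are in Appendix E. The case $K=1$ includes bounded degree Ising models with bounded fields, whose couplings are bounded above and away from zero in magnitude. No decay of correlations is needed.

## 6 Complexity with Few Parents

Randomized SETH states that for every $\zeta>0$ there is a $w$ such that $w$-SAT on $s$ variables has no bounded-error algorithm with running time $O(2^{(1-\zeta)s})$.

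**Theorem 8.** *Assume randomized SETH. For every $K\ge1$ and $\eta\in(0,1/5]$ there is a $C_0$ such that the following holds for every integer $L\ge2$, with $\varepsilon:=L^{-C_0}$. Consider algorithms that return parent sets of size at most $L$ and succeed with probability at least $2/3$.*

1. *No algorithm with running time $O(m^{K+1-\eta})$ guarantees $I_i(B(i))\ge I_i^*/L-\varepsilon$ for every $i$.*
2. *If $K\ge2$, no algorithm with running time $O(m^{K-\eta})$ guarantees $\sum_iI_i(B(i))\ge\sum_iI_i^*/L-\varepsilon m$.*

*This is so even when $a=2$, $l=1$, and $P$ is uniform on an explicitly given list of $\mathrm{polylog}(m)$ windows.*

The proof is in Appendix F.

The guarantee in part 1 is weaker than that of Theorem 4. Hence, for small $\varepsilon$, in-degree $\varepsilon^{-c}$ with $c=1/(2C_0)$ does not permit time $O(m^{K+1-\eta})$, whereas a larger polynomial permits time $O(m^{0.791(K+1)})$. Part 1 also rules out constant-factor guarantees for every node in that time, at any fixed in-degree. The proof gives the same lower bound for computing an optimal connected approximation of in-degree $K$.

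## 7 Conclusion

For finite alphabets and finite memory, exhaustive search over parent sets can be avoided for every network, at the price of an additive error $\varepsilon$ and an in-degree polynomial in $1/\varepsilon$. Under randomized SETH, a polynomial price is unavoidable for a guarantee at every node. For the nondegenerate bounded degree models of Section 5, the extra parents are needed only during the search.

The results are asymptotic. The constants are large, and we have not tested the algorithms empirically. The exponents of $1/\varepsilon$ in the upper and lower bounds do not match. For the summed score, our lower bound has exponent $K$ rather than $K+1$. We do not treat directed information with unbounded memory.

## Appendix A. Proof of Lemma 1

Let $\tau:=\gamma^{4/\eta}$. The choice of $h$ gives $V^\eta\le\gamma^{-h}\le V^\eta/\gamma$. Since $V\ge2^k\ge4$,
$$d\le64\cdot4^k\sqrt N\gamma^{-2h}\le V^6\gamma^{-2h}\le\gamma^{-8h/\eta}=\tau^{-2h}.\tag{2}$$

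For a tuple $x$, let $\hat\rho(x):=d^{-1}\sum_s\prod_ex_e(w_s)$. Define $\hat\rho'(x)$ in the same way from the lists $w'_s$. These two variables are independent. Each has mean $\rho(x)^h$ and variance at most $1/d$. Expanding step 4 gives
$$S=\sum_{x\in\text{block}}\hat\rho(x)\,\hat\rho'(x)\prod_e\xi_{e,x_e}.$$

**Blocks with no $\tau$-heavy tuple.** If a feature of $x$ has the same owner as its target, the product of the $\xi$'s is zero. Every other tuple has $|\rho(x)|<\tau$, so $\mathbb E\,\hat\rho(x)^2\le2/d$ by (2). The sign products of distinct tuples are orthogonal. Hence $\mathbb ES^2\le2^kN\cdot4/d^2$. By Markov's inequality, the block fires with probability at most
$$\frac{64\cdot2^kN}{d^2\gamma^{4h}}\le\frac{4^{-k}}8.$$

**Blocks with a $\gamma$-heavy tuple $x$.** By Chebyshev's inequality, each of $|\hat\rho(x)|$ and $|\hat\rho'(x)|$ falls below $\gamma^h/2$ with probability at most $4/(d\gamma^{2h})\le1/8$. Independently, the coloring leaves all the $\xi_{e,x_e}$ nonzero with probability at least $2^{-k}$.

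Fix the lists and the colors. Then $S$ is a multilinear form in $k$ independent vectors of signs. With probability at least $2^{-k}$, such a form is at least as large in magnitude as any specified coefficient. This follows by exposing one vector at a time, because $\max(|u+v|,|u-v|)\ge|v|$ for all real $u,v$. The block therefore fires with probability at least $\frac34\cdot4^{-k}$.

There are at most $4^kN^2\le V^3$ blocks. A Chernoff bound over the trials and a union bound over the blocks prove the claim about flags.

**Running time.** We have $d^2=O(16^kNV^{4\eta}\gamma^{-4})$. Consider one trial.

- The values $u(w_s)$ and $u(w'_s)$ cost $O(Mdh)$. This is $O(Nd^2h)$, since $M\le N^{3/2}\le Nd$.
- If $K\ge2$, then $M\le N$, and step 3 costs $O(kNd^2)$ directly.
- If $K=1$, the table $g_{e,G}$ is the product of a $d\times b$ matrix and a $b\times d$ matrix. All the tables cost $O(b^2(d/b)^2b^{\omega+\eta})$. This is $O(d^2N^{\omega+\eta-1})$, since $b=O(\sqrt N)$ and $\omega\ge2$.
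- For step 4, form one matrix for each side of the partition. Its rows are the choices of groups on that side, its columns are the pairs $(s,s')$, and its entries are the corresponding products of the $g_{e,G}(s,s')$. Multiplying one matrix by the transpose of the other gives every $d^2S$. Splitting into $N\times N$ products, this costs $2^{O(k)}(d^2/N)N^{\omega+\eta}$.

One trial thus costs $O(2^{O(k)}h\gamma^{-4}V^{\omega/3+13\eta/3})$. Multiplying by the number of trials and absorbing the logarithms into $V^{2\eta/3}$ gives the bound. ∎

## Appendix B. Proof of Theorem 2

We obtain the exponent $\omega/3+5\eta$. Replacing $\eta$ by $\eta/5$ then gives the statement.

**The case $K\ge2$.** Let $K_1=\lfloor K/2\rfloor$ and $K_2=\lceil K/2\rceil$. Make each target its own group. The first side consists of the target position and $K_1$ feature positions, each split evenly into $\lceil(N/M)^{1/K_1}\rceil$ groups. The second side consists of the other $K_2$ positions, each split evenly into $\lceil N^{1/K_2}\rceil$ groups.

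Both quantities being rounded lie in $[1,M]$. So each side has at most $2^kN$ choices of groups, and each block has at most $2^kM^K/((N/M)N)=2^kN$ tuples. The partition is balanced.

Run Algorithm 1. For each target that has a flagged block, evaluate all the tuples of one such block. This costs $2^{O(k)}nMN\le2^{O(k)}nV^{2/3}$. If the flags are correct, every target in a $\gamma$-heavy tuple has a flagged block, and the inspected block contains a $\gamma^{4/\eta}$-heavy tuple for that target.

**The case $K=1$.** We show that Algorithm 2 maintains the following invariant.

> After stage $j$, each unsolved target belongs to at most $\lambda/\pi_j$ pairs that are $\gamma_j$-heavy.

The invariant holds for $j=0$, with $\pi_0=1/M$. Suppose it holds after stage $j-1$. Let $H$ be the set of $\gamma_{j-1}$-heavy pairs formed by an unsolved target and a kept feature. We exclude five events, each of probability at most $1/(100J)$.

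The first is that some target lies in more than $U$ pairs of $H$. For each target the expected number is at most $\lambda\pi_j/\pi_{j-1}=U/6$. A Chernoff bound gives total probability at most $M2^{-U}\le Me^{-\lambda}$.

The second and third are that one of the two runs of Algorithm 1 fails.

The fourth is that step 4 aborts. When the flags are correct, each listed pair of labels is assembled from two pairs $x,x'\in H$. These agree in the first digit of the target and in the first digit of the feature. The second digits come from $x$ and the third digits come from $x'$. We count the assembled labels in two cases.

- If $x$ and $x'$ have the same feature, the result is determined by $x$ and one further digit. There are at most $|H|b\le b^4U$ such results.
- At most $b(b^2U)^2$ choices of $(x,x')$ agree in the first digit of the target. Two distinct features agree in their first digit with probability at most $1/b$. Choices with distinct features therefore give at most $b^4U^2$ results in expectation.

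The expected total is at most $2b^4U^2$, and Markov's inequality bounds the probability of aborting.

The fifth event is that some unsolved target has more than $\lambda/\pi_j$ pairs that are $\gamma_j$-heavy, yet none of their features is kept. This has probability at most $Me^{-\lambda}$.

Outside these events, every $\gamma_j$-heavy pair with an unsolved target and a kept feature is listed. The invariant follows. Since $\pi_J=1$, the last stage solves every remaining target that lies in a $\gamma$-heavy pair. The success probability is at least $0.95$. All recorded pairs are verified, so $O(\log(1/\beta))$ repetitions raise it to $1-\beta$.

To carry out step 4, sort the flagged blocks into buckets by their two first digits and join within each bucket. Steps 4 and 5 then cost $O(nJb^4U^2)=O(nV^{2/3+2\eta})$. Lemma 1 bounds the cost of step 3. Finally, $\gamma_0=\gamma^{(4/\eta)^J}$, so $C_1=4(4/\eta)^J$ covers both the threshold and the running time. ∎

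## Appendix C. Proof of Theorem 3

The function $s\mapsto\hat\ell_i(F_i+sG)$ has derivative $-\langle r_i,G\rangle$ at $s=0$. Its second derivative is an average of variances of $G$, and so lies in $[0,\|G\|_\infty^2]$. Hence
$$\hat\ell_i(F_i)-\langle r_i,G\rangle\ \le\ \hat\ell_i(F_i+G)\ \le\ \hat\ell_i(F_i)-\langle r_i,G\rangle+\tfrac12\|G\|_\infty^2.\tag{3}$$

**Number of updates.** The loss starts at $\ln a$ and is nonnegative. By (3), adding an atom lowers it by at least $\tau^2/2$. As long as all updates lower the loss, at most $T$ atoms are added, and so $\|F_i\|_\infty\le T$. Under that bound, (3) shows that a multiplication in step 1 lowers the loss by at least
$$\frac{\varepsilon}{2T^2}\cdot\frac\varepsilon2-\frac12\Big(\frac{\varepsilon}{2T^2}\Big)^2T^2=\frac{\varepsilon^2}{8T^2}.$$
By induction, every update lowers the loss. Each node therefore has at most $T$ additions and at most $T':=8T^2\ln a/\varepsilon^2$ multiplications. There are at most $T+1$ rounds, and $|B(i)|\le KT$.

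Let $\mathcal H_i$ consist of the functions produced by all update sequences within these limits. Each update has at most $1+2aq(qm)^K$ possibilities. The quantities $T$, $T'$, $2^{O(k)}$, $\gamma^{-C_1}$ and $(aq)^{\theta k}$ are all bounded by powers of $q^KW/\varepsilon$, with exponents depending only on $\eta$. This proves parts 1 and 2. Together with Theorem 2, it also gives the running time.

**Accuracy.** All the searches succeed with probability at least $0.999$. In that case, when node $i$ is deactivated, $|\langle r_i,G\rangle|<\gamma$ for every atom $G$. Step 1 also ensures $\langle r_i,F_i\rangle\ge-\varepsilon/2$.

A term $f_A$ is a combination of at most $aq^{K+1}$ atoms, with coefficients bounded by $\|f_A\|_\infty$. Here we repeat an index if $|A|<K$, and use any index other than $i$ if $A$ is empty. Thus every $F^*\in\mathcal F_i(K,W)$ satisfies $\langle r_i,F^*\rangle\le aq^{K+1}W\gamma=\varepsilon/2$. The left inequality in (3), with $G=F^*-F_i$, gives
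$$\hat\ell_i(F_i)\le\hat\ell_i(F^*)+\langle r_i,F^*\rangle-\langle r_i,F_i\rangle\le\hat\ell_i(F^*)+\varepsilon.\qquad∎$$

**Remark on precision.** Double $T$ and round each residual to within $\tau\varepsilon/(8aT)$. Pairings with atoms then change by at most $\tau/8$, and pairings with $F_i$ by at most $\varepsilon/8$. Each update retains at least half of the decrease computed above, and the final error is at most $2\varepsilon$. The numbers in Algorithm 1 have $O(\log V\log\Lambda)$ bits. The time bounds therefore also hold for bit operations, after adjusting $C$ and $\eta$.

## Appendix D. Proofs of Theorem 4 and Corollary 5

Let $\varepsilon'=\varepsilon/5$. For each $i$, choose a set $A$ attaining $I_i^*$ and define
$$F_i^*(z,y):=\ln\big((1-\varepsilon')P(y\mid z_i,z_A)+\varepsilon'/a\big),$$
using any conditional law on contexts of probability zero. Then $F_i^*\in\mathcal F_i(K,W)$ with $W=\ln(a/\varepsilon')$. Moreover,
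$$\ell_i(F_i^*)\le\mathrm H(Y_i\mid Z_i,Z_A)-\ln(1-\varepsilon')\le\mathrm H(Y_i\mid Z_i,Z_A)+2\varepsilon'.$$

Run Algorithm 3 with parameters $W$ and $\varepsilon'$, and let $\Lambda_0$ be the resulting bound in Theorem 3. On each window, the losses of all functions in $\mathcal H_i\cup\{F_i^*\}$ are $O(\Lambda_0)$. Draw $n=O(\Lambda_0^3\varepsilon^{-2}\log m)$ windows. By Hoeffding's inequality and a union bound, with probability at least $0.999$ we have $|\hat\ell_i-\ell_i|\le\varepsilon'$ on these functions for every $i$.

The function $F_i$ uses only $Z_i$ and $Z_{B(i)}$, so its loss is at least the corresponding conditional entropy. Therefore
$$\mathrm H(Y_i\mid Z_i,Z_{B(i)})\le\ell_i(F_i)\le\ell_i(F_i^*)+3\varepsilon'\le\mathrm H(Y_i\mid Z_i,Z_A)+\varepsilon.$$
This is the inequality $I_i(B(i))\ge I_i^*-\varepsilon$.

Finally, add the edges of a directed cycle through all nodes. The graph becomes strongly connected, each in-degree grows by at most one, and no score decreases. The factor $\log m$ in the running time is absorbed by starting from a smaller $\eta$.

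For Corollary 5, let $F_i^*$ represent the true conditional law. Then $\ell_i(F_i^*)=\mathrm H(Y_i\mid Z)$, and the same argument applies. ∎

## Appendix E. Proofs of Theorem 6 and Corollary 7

Let the trajectory be $X_0,\dots,X_n$ with $n$ even, and put $c:=\delta^{D+1}\Delta^2/4$. Fix a node $i$. For a kernel $Q(y\mid x)$ chosen independently of the data, write
$$\hat\ell(Q)=-\frac1n\sum_{t=0}^{n-1}\ln Q(X_{i,t+1}\mid X_t).$$
We claim that
$$\Pr\big[\hat\ell(Q)\le\hat\ell(p_i)-s\big]\le e^{-ns}\qquad\text{for all }s>0.\tag{4}$$
We also claim that if $Q$ does not depend on $x_j$ for some $j\in A(i)$, then
$$\Pr\big[\hat\ell(Q)\le\hat\ell(p_i)+c/4\big]\le e^{-nc/8}.\tag{5}$$

Let $R_t:=\big(Q(X_{i,t+1}\mid X_t)/p_i(X_{i,t+1}\mid X_t)\big)^{1/2}$, and let $\mathbb E_t$ denote expectation given $X_0,\dots,X_t$. Since $\mathbb E_tR_t^2=1$, Markov's inequality applied to $\prod_tR_t^2$ gives (4).

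For (5), define
$$\psi(x):=\tfrac12\big\|\sqrt{Q(\cdot\mid x)}-\sqrt{p_i(\cdot\mid x)}\big\|_2^2\in[0,1].$$
Then $\mathbb E_tR_t=1-\psi(X_t)$. Take the two patterns on $A(i)\cup\{i\}$ supplied by Assumption 1 for the parent $j$. Extend them identically to full states $x$ and $x'$. The kernel $Q$ agrees at $x$ and $x'$. The square roots of the two true laws are at Euclidean distance at least $\Delta$, because this distance dominates total variation. The triangle inequality gives $\psi(x)+\psi(x')\ge\Delta^2/4$.

Given the past, the coordinates of $X_{t+1}$ are independent. Each of the two patterns therefore has probability at least $\delta^{D+1}$, even after conditioning on the remaining coordinates. Thus $\mathbb E_t\psi(X_{t+1})\ge c$. By the Cauchy–Schwarz inequality,
$$\mathbb E_t[R_tR_{t+1}]=\mathbb E_t\big[R_t(1-\psi(X_{t+1}))\big]\le\big(\mathbb E_t(1-\psi(X_{t+1}))^2\big)^{1/2}\le e^{-c/2}.$$
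Taking the steps in pairs gives $\mathbb E\prod_tR_t\le e^{-nc/4}$. The event in (5) is $\prod_tR_t\ge e^{-nc/8}$, so Markov's inequality proves (5).

**The recovery algorithm.** Run Algorithm 3 on the $n$ transitions, with $l=1$ and $\varepsilon=c/4$. For a set $A'$, let $Q_{A'}$ be the empirical kernel of $Y_i$ given $(Z_i,Z_{A'})$, taken to be uniform on unseen contexts. Put $s=c/(4D)$. Among the sets $A'\subseteq B(i)$ with $|A'|\le D$, return a minimizer of
$$\hat\ell(Q_{A'})+s|A'|.$$
This last step costs $O(n)$ per node.

**Correctness.** Every possible $Q_{A'}$ belongs to a fixed family of at most $m^D(n+1)^{a^{D+2}}$ kernels. Apply (4) and (5) to this family and to the predictors from $\mathcal H_i$, for every $i$. If $n$ is a large enough multiple of $\log m$, then with probability at least $0.999$ none of the corresponding events occurs.

Theorem 3 gives $\hat\ell(p_{F_i})\le\hat\ell(p_i)+c/4$. By (5), the predictor $p_{F_i}$ depends on every true parent. Hence $A(i)\subseteq B(i)$. Now compare the candidates.

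- The objective at $A(i)$ is at most $\hat\ell(p_i)+s|A(i)|\le\hat\ell(p_i)+c/4$, because the empirical kernel minimizes the loss for its parent set.
- By (5), a set missing a true parent has objective greater than $\hat\ell(p_i)+c/4$.
- By (4), a strict superset of $A(i)$ has objective greater than $\hat\ell(p_i)+s|A(i)|$.

So $A(i)$ is the unique minimizer. The factor $n=O(\log m)$ in the running time is absorbed by starting from a smaller $\eta$. This proves Theorem 6.

**Markov random fields.** Use each sample $X$ as a window with $Z=Y=X$. Omit the factor $\mathbf 1[z_i=v_0]$ from the targets and atoms, and omit $z_i$ from the terms of $\mathcal F_i(K,W)$. The proof of Theorem 3 is unchanged. Now $F_i$ does not depend on $z_i$, because a heavy tuple has no feature owned by $i$. The true conditional law belongs to the modified class, and all its values are at least $\delta:=e^{-2W}/a$.

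Consider kernels $Q(y\mid x_{[m]\setminus\{i\}})$. The variables $R_t$ are now independent with $\mathbb ER_t^2=1$, which gives (4). Since every single-site conditional probability is at least $\delta$, each pattern on $A(i)$ has probability at least $\delta^D$ given the coordinates outside $A(i)\cup\{i\}$. Hence $\mathbb ER_t\le1-c$, which gives (5). The same pruning step, without conditioning on $Z_i$, proves Corollary 7. ∎

## Appendix F. Proof of Theorem 8

We use two published facts. In this appendix, $N$ and $d$ denote the size and dimension of an orthogonal vectors instance.

**Orthogonal vectors** (Williams, 2005, with the sparsification lemma of Impagliazzo et al., 2001). An instance of $u$-OV consists of $u$ lists of at most $N$ vectors in $\{0,1\}^d$. It is a yes-instance if one can choose a vector from each list so that their coordinatewise product is zero. Under randomized SETH, for all $u\ge2$ and $\zeta>0$ there is a $c_0$ such that $u$-OV with $d=\lfloor c_0\log_2N\rfloor$ has no bounded-error algorithm with running time $O(N^{u-\zeta})$.

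**Algebraic geometry codes** (Garcia and Stichtenoth, 1996; Shum et al., 2001). For every prime $p$ and every $s\ge1$, there is a function field over $\mathbb F_{p^2}$ of genus at most $p^s$, with a rational place $P_\infty$ and a set $R_0$ of $(p-1)p^s$ other rational places. Write $\mathcal L_v:=\mathcal L(vP_\infty)$. For fixed $p$ and $v<|R_0|$, the evaluations of a basis of $\mathcal L_v$ on $R_0$ can be computed in time polynomial in $|R_0|$. We use these standard properties:

- $\dim\mathcal L_v\le v+1$ and $\mathcal L_v\mathcal L_{v'}\subseteq\mathcal L_{v+v'}$.
- A nonzero element of $\mathcal L_v$ has at most $v$ zeros.
- By the Riemann–Roch theorem, elements of $\mathcal L_{3p^s}$ take any prescribed values on any $p^s$ places of $R_0$.

**Lemma 9.** *Fix $K\ge1$, $c_0\ge1$ and $\zeta>0$. There is a constant $s_0$ such that the following holds for each fixed $t\ge1$ and all large $N$. From a $(K+1)$-OV instance with lists $0,\dots,K$ and dimension $\lfloor c_0\log_2N\rfloor$, one can compute in time $N^{1+\zeta}\mathrm{polylog}(N)$:*

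- *lists $0,\dots,K$ of at most $N^{1+\zeta}$ items each;*
- *a set $R$ of $\mathrm{polylog}(N)$ tests;*
- *a symbol $\sigma(v,r)\in\Sigma$ for each item $v$ and test $r$, where $|\Sigma|=s_0^t$;*
- *a nonempty set $\Gamma\subseteq\Sigma^{K+1}$.*

*Say that a choice of one item from each list passes $r$ if its symbols form an element of $\Gamma$. In a yes-instance, some choice passes every test. In a no-instance, every choice passes at most a $2^{-t}$ fraction of the tests.*

*Proof.* Choose a prime $p>6k$ with $16kc_0\log_2p\le\zeta(p-1)$. Let $s$ be the largest integer with $(p-1)p^s\le d$, and let $\kappa=\lceil d/((p-1)p^s)\rceil$. Then $\kappa\le p$ and $\kappa p^s\le2d/(p-1)$.

Fix a set $E\subseteq R_0$ of $p^s$ places. Pad the vectors with zeros and index their coordinates by $(c,j,x)\in[\kappa]\times[p-1]\times E$. For each vector $u$, choose $f^u_{c,j}\in\mathcal L_{3p^s}$ with $f^u_{c,j}(x)=u_{c,j,x}$ on $E$. For a choice of vectors $u_0,\dots,u_K$, put
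$$G_c:=\sum_{j=1}^{p-1}\prod_{e=0}^Kf^{u_e}_{c,j}\in\mathcal L_{3kp^s}.$$
On $E$, this is a sum of $p-1$ zeros and ones in characteristic $p$. The vectors therefore have product zero exactly when every $G_c$ vanishes on $E$.

For $e\ne1$, the items of list $e$ are its vectors. An item of list 1 is a vector together with a *certificate* $(G'_c)_{c\le\kappa}$, where each $G'_c\in\mathcal L_{3kp^s}$ vanishes on $E$. The number of certificates is at most
$$p^{2\kappa(3kp^s+1)}\le p^{16kd/(p-1)}\le N^\zeta.$$

For $t=1$, the tests are the places $r\in R_0$. An item's symbol lists its values $f^u_{c,j}(r)$ and, for list 1, the values $G'_c(r)$. After padding with zeros, the symbols lie in an alphabet of size $s_0=p^{2p^2}$. The set $\Gamma$ expresses the equations $G_c(r)=G'_c(r)$ for all $c$. It contains the all-zero tuple.

In a yes-instance, take $G'_c=G_c$. In a no-instance, every choice of items has $G_c\ne G'_c$ for some $c$. These two functions agree on at most $3kp^s\le|R_0|/2$ places. For general $t$, take $R=R_0^t$ and require all $t$ tests to pass. ∎

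**The network.** Apply Lemma 9 with $\zeta=\eta/(2k)$ and $t=\lceil\log_2(8L^{K+1})\rceil$, and put $\rho:=1/|\Gamma|$. Create one process over $\{\pm1\}$ for each item. Generate a window as follows.

1. Choose $r\in R$ and $(\sigma_0,\dots,\sigma_K)\in\Gamma$ uniformly and independently.
2. Choose signs $z_{e,\sigma}$, for $0\le e\le K$ and $\sigma\in\Sigma$, uniformly subject to $\prod_ez_{e,\sigma_e}=1$.
3. For an item $v$ of list $e\ge1$, set $Z_v=z_{e,\sigma(v,r)}$ and $Y_v=1$.
4. For an item $v$ of list 0, set $Z_v=1$ and $Y_v=z_{0,\sigma(v,r)}$.

There are $\mathrm{polylog}(N)$ equally likely outcomes, so the distribution can be listed explicitly. Only nodes of list 0 can have a nonzero score. The signs are independent of $r$, and their density relative to the uniform distribution is
$$1+\rho\sum_{(\sigma_0,\dots,\sigma_K)\in\Gamma}\ \prod_{e=0}^Kz_{e,\sigma_e}.\tag{6}$$
The marginal density of any subset of the signs keeps exactly those monomials whose variables all lie in the subset.

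**Yes-instances.** Let $v_0,\dots,v_K$ pass every test. By (6), for each $r$ the vector $(Y_{v_0},Z_{v_1},\dots,Z_{v_K})$ has density $1+\rho\,yz_1\cdots z_K$. The marginals of $Y_{v_0}$ and of $(Z_{v_1},\dots,Z_{v_K})$ are uniform. Pinsker's inequality gives
$$I^*_{v_0}\ge\rho^2/2.\tag{7}$$

**No-instances.** Fix an item $v_0$ of list 0 and a set $B$ of at most $L$ nodes. Let $\nu(r)$ count the choices of items from $B$, one from each of the lists $1,\dots,K$, that pass $r$ together with $v_0$. Then $\mathbb E\,\nu(r)\le L^K2^{-t}\le1/(8L)$.

Given $r$, the signs revealed by $(Y_{v_0},Z_B)$ have a density with at most $\nu(r)$ nonconstant monomials. These monomials are distinct, and each has coefficient $\rho$. The chi-squared divergence from the uniform distribution is therefore at most $\rho^2\nu(r)$. Mutual information is at most the KL divergence from any product distribution, which is in turn at most the chi-squared divergence. Since $Y_{v_0}$ is independent of $r$,
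$$I_{v_0}(B)\le\mathrm I(Y_{v_0};Z_B\mid r)\le\frac{\rho^2}{8L}.\tag{8}$$

**The constant $C_0$.** We have $\rho\ge s_0^{-kt}$ and $2^t\le L^{K+5}$. Setting $C_0:=2k(K+5)\log_2s_0+4$ gives $\varepsilon=L^{-C_0}\le\rho^2/(8L)$. This constant does not depend on $L$.

**Part 1.** Take $c_0$ from the hardness of $(K+1)$-OV with saving $\eta/2$. Run the supposed algorithm on the network and evaluate the scores of its output to sufficient constant precision. By (7), in a yes-instance some score is at least $\rho^2/(2L)-\varepsilon\ge3\rho^2/(8L)$. By (8), in a no-instance every score is at most $\rho^2/(8L)$. This decides the instance. Since $m=O(N^{1+\zeta})$, the total time is
$$O\big(N^{(1+\zeta)(K+1-\eta)}\big)+N^{1+\zeta}\mathrm{polylog}(N)=O(N^{K+1-\eta/2}),$$
which contradicts randomized SETH.

In these networks, the nodes outside list 0 can be joined in a directed path at no cost. Each node of list 0 has an optimal parent set among those nodes. An optimal approximation containing a directed spanning tree therefore attains every $I_i^*$, so computing one is subject to the same bound.

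**Part 2.** Start from $K$-OV with saving $\eta/2$, enlarging $c_0$ if necessary. Add a list 0 that contains only the all-ones vector. After applying Lemma 9, duplicate its item until the copies make up half of the nodes. In a yes-instance, (7) shows that the returned scores sum to at least
$$\frac{m\rho^2}{4L}-\varepsilon m\ge\frac{m\rho^2}{8L}.$$
In a no-instance, (8) bounds the sum by $m\rho^2/(16L)$. An algorithm with running time $O(m^{K-\eta})$ would therefore solve $K$-OV in time $O(N^{K-\eta/2})$, which again contradicts randomized SETH. ∎
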